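# Learning with Beta-Mixing Inputs and Learning from Thinned I.I.D. Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how large an i.i.d. sample is hidden inside a β-mixing sequence. It is shown that, with probability approaching one, the first $m$ terms of every stationary β-mixing process contain an *exactly* i.i.d. sample of size *proportional to* $m$, however slow the mixing may be. The law of this sample is the marginal law reweighted by a factor $1/T(x)$, where the tail of $T$ is at most a constant multiple of the mixing coefficients. A converse shows that this is best possible up to constants. Consequently, for every function family and every family of marginals, the worst-case rate of consistent learning with β-mixing inputs is bounded above and below by the corresponding rate for thinned i.i.d. inputs. A similar equivalence is proved for arbitrary algorithms.

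## 1 Introduction

The usual way to extend probably approximately correct (PAC) learning theory to dependent inputs is to compare the inputs with an i.i.d. sequence. Karandikar and Vidyasagar [10] make this comparison for an arbitrary function family and an arbitrary family of input laws. They show that both PAC learnability and consistent learnability survive uniformly β-mixing inputs, and they bound the new learning rates by the old ones.

Their comparison rests on the fact that $l$ inputs spaced $k$ steps apart are within $l\beta(k)$ of being i.i.d. The spacing must therefore grow with $l$. If $\beta(k)=1/k$, a problem that needs $n$ independent inputs is charged about $n^2$ dependent ones.

The treatment of consistent algorithms in [10] suggests a different question. The error of the worst consistent hypothesis can only decrease when inputs are added. So it is enough that the inputs *contain* an i.i.d. sample. Its positions may be random, and the learner need not know them. What, then, is the largest i.i.d. sample that a β-mixing sequence is guaranteed to contain?

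The following results are proved here, with $P$ denoting the marginal law and $c,C$ universal constants.

1. It is shown that every β-mixing process has a function $T$ with $P\{T>k\}\le C\beta(k)$ such that, with probability approaching one, the first $m$ inputs contain a Poisson process of intensity $(cm/T)\,dP$.
2. It is shown, conversely, that for every $T$ with $P\{T>1\}\le 1/2$ there is a process with $\beta(k)\le 4P\{T>k\}$ whose first $m$ terms can be simulated from a Poisson process of intensity $(16m/T)\,dP$.
3. It is deduced that, for every learning problem, consistent learning with β-mixing inputs is equivalent up to constants to consistent learning from an i.i.d. sample that an adversary has thinned.
4. The same equivalence is obtained for arbitrary algorithms. Here the constant depends on the accuracy, the confidence and the mixing rate, but not on the learning problem.

Earlier work, and the origin of the tools used, are discussed in Section 5.

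## 2 Preliminaries

### 2.1 Formulation of the Two Learning Problems

Throughout, $X$ is a standard Borel space, $\mathcal F\subseteq[0,1]^X$ is a family of measurable functions, $\mathcal P$ is an arbitrary family of probability measures on $X$, and $\mathbb N=\{1,2,\ldots\}$. The error of a hypothesis $h$ for the target $f$ is $d_P(f,h):=\int|f-h|\,dP$. For a finite collection $S$ of inputs, the error of the worst consistent hypothesis is

$$w_{f,P}(S):=\sup\{d_P(f,h): h\in\mathcal F,\ h=f\text{ on }S\}.$$

As usual, this quantity and the errors of algorithms are assumed to be measurable. Algorithms may be randomized. A **profile** is a nonincreasing function $b:\mathbb N\to[0,\infty)$ that tends to zero.

**Definition 1.** *Consider all targets $f\in\mathcal F$ and all stationary processes $\{\mathcal X_t\}$ with marginal $P\in\mathcal P$ and with $\beta(k)\le b(k)$ for all $k$ (see Section 2.2). The* **learning rates** *are*

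$$u(m,\epsilon,b):=\sup\Pr\{w_{f,P}(\mathcal X_1,\ldots,\mathcal X_m)>\epsilon\},\qquad r(m,\epsilon,b):=\inf\sup\Pr\{d_P(f,h)>\epsilon\},$$

*where the infimum is over algorithms that produce $h$ from the first $m$ labelled inputs.*

Thus $u$ governs all consistent algorithms, and $r$ is the rate of the best algorithm. The second problem involves no dependence.

**Definition 2.** *A* **$b$-thinning** *of $P$ is a joint law of $(x,\tau)\in X\times\mathbb N$ under which $x$ has the law $P$ and $\Pr\{\tau>k\}=\min\{1,b(k)\}$ for all $k\ge1$. A* **thinned sample** *with parameter $n>0$ is obtained by drawing a Poisson($n$) number of independent pairs and keeping each with probability $1/\tau$. The learner receives the triples $(x,\tau,f(x))$ that are kept, in random order. The rates $u^\circ(n,\epsilon,b)$ and $r^\circ(n,\epsilon,b)$ are defined as above, with the suprema taken over all targets and all $b$-thinnings of members of $\mathcal P$.*

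The profile fixes how much of the space is thinned by each factor, and the adversary chooses where.

A **Poisson sample with density** $\mu$ is a Poisson process on $X$ with intensity $\mu\,dP$. It consists of a Poisson number, with mean $\int\mu\,dP$, of i.i.d. points with law proportional to $\mu\,dP$. The symbol $\subseteq$ between samples counts multiplicities.

### 2.2 Beta-Mixing Coefficients

Let $\|\mathbf P-\mathbf Q\|:=\sup_A|\mathbf P(A)-\mathbf Q(A)|$. For random variables $U,V$, let $\beta(U,V)$ be this distance between their joint law and the product of their laws. For a stationary process, put $\beta(k):=\beta((\mathcal X_t)_{t\le0},(\mathcal X_t)_{t\ge k})$. The process is **β-mixing** if $\beta(k)\to0$.

Part (a) of the next lemma is found in [12, 15], and part (b) is the iterated form of Berbee's lemma [1].

**Lemma 1.** *Let $W_1,\ldots,W_l$ be groups of the variables $\mathcal X_t$, where every time in a group exceeds every time in the previous group by at least $k$.*

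*(a) Their joint law is within $(l-1)\beta(k)$ of the product of their laws.*

*(b) On an extension of the probability space there are independent $W_1^*,\ldots,W_l^*$ such that $W_1^*=W_1$, each $W_i^*$ has the law of $W_i$, and $\Pr\{W_i^*\ne W_i\}\le\beta(k)$.*

Applying (a) to three groups, and then to the outer two, gives

$$\beta(W_2,(W_1,W_3))\le3\beta(k).\tag{2.1}$$

### 2.3 Two Lemmas on Conditional Densities

By a **conditional density** we mean a jointly measurable version of the density, with respect to $P$, of the absolutely continuous part of a conditional law. Its integral may be less than one. The first lemma is a form of the soft local time method of Popov and Teixeira [13].

**Lemma 2.** *Let $Z_1,\ldots,Z_N$ take values in $X$, and let $g_i$ be the conditional density of $Z_i$ given $Z_1,\ldots,Z_{i-1}$. Let $\mu\ge0$ be bounded and measurable. Then the $Z_i$ can be coupled with a Poisson sample $\Pi$ with density $\mu$ so that*

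$$\Pr\{\Pi\not\subseteq\{Z_1,\ldots,Z_N\}\}\le E\min\Big\{1,\int\Big(\mu-\sum_i\xi_ig_i\Big)_+dP\Big\},\tag{2.2}$$

*where the $\xi_i$ are i.i.d. exponential variables of mean one, independent of the $Z_i$.*

**Proof:** Adjoin to $X$ a point $\partial$. Put $\bar P:=P+\delta_\partial$ and $g_i(\partial):=1-\int g_i\,dP$. Let $\Theta$ be a Poisson process of points $(z,y)$, $y>0$, with intensity $\bar P(dz)\,dy$.

Proposition 4.1 of [13] states the following. Given a probability density $g$, let $\xi$ be the least number such that $y\le\xi g(z)$ for some point of $\Theta$. This point is almost surely unique, its coordinate $z$ has the law $g\,d\bar P$, and $\xi$ is exponential and independent of $z$. The other points, lowered by $\xi g$, form a copy of $\Theta$ that is independent of $(z,\xi)$.

Apply this successively with $g_1,\ldots,g_N$. At step $i$, let $Z_i$ be the selected $z$ if $z\ne\partial$. Otherwise draw $Z_i$ from the normalized singular part of its conditional law. This gives the $Z_i$ and $\xi_i$ the required joint law.

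Let $\Pi$ consist of the coordinates $z\in X$ of those original points with $y\le\mu(z)$. Given the whole construction, the number of these points that were never selected is Poisson, and its mean is the integral in (2.2). ■

The second lemma is a form of the known relation between variation distance and the Hellinger process [9]. Write $h^2(p,q):=\frac12\int(\sqrt{dp}-\sqrt{dq})^2=1-\int\sqrt{dp\,dq}$.

**Lemma 3.** *Let $\mathbf P,\mathbf Q$ be two laws of $(U_0,\ldots,U_\ell)$. Let $p_i,q_i$ be the respective conditional laws of $U_i$ given its predecessors, and put $H:=\sum_ih^2(p_i,q_i)$. Then $E_{\mathbf P}\min\{H,1\}\le2\|\mathbf P-\mathbf Q\|$.*

**Proof:** Let $\mathbf R$ be the measure $\sqrt{d\mathbf P\,d\mathbf Q}$, and put $h_i^2:=h^2(p_i,q_i)$. Take densities with respect to the law whose conditional laws are $(p_i+q_i)/2$. This shows that $\mathbf R$ is the composition of the kernels $\sqrt{dp_i\,dq_i}$, which have masses $1-h_i^2$. Integrating out $U_\ell,\ldots,U_0$ in turn gives

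$$\int(1+H)\,d\mathbf R\le\int\prod_i(1+h_i^2)\,d\mathbf R\le1.$$

Now $\mathbf R$ dominates $\mathbf P\wedge\mathbf Q$, whose mass is $1-\|\mathbf P-\mathbf Q\|$. Hence $\int H\,d(\mathbf P\wedge\mathbf Q)\le\|\mathbf P-\mathbf Q\|$. The rest of $\mathbf P$ has mass $\|\mathbf P-\mathbf Q\|$. ■

Note that the bound does not grow with $\ell$.

## 3 I.I.D. Samples Contained in a Beta-Mixing Sequence

### 3.1 The Main Result

Put $c:=2^{-17}$ and $C:=2^{21}$. No attempt is made to optimize these constants. For a profile $b$, define

$$\Delta_b(m):=\min_{16\le J\le m/2}\Big[e^{-J/32}+J\,b\Big(\Big\lceil \frac{m}{4J}\Big\rceil\Big)\Big],$$

where $J$ is an integer, and $\Delta_b(m):=1$ for $m<32$. Letting first $m$ and then $J$ grow shows that $\Delta_b(m)\to0$.

**Theorem 1.** *Suppose $\{\mathcal X_t\}$ is stationary and β-mixing with marginal $P$. Then there is a measurable $T:X\to\mathbb N$ such that*

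$$P\{T>k\}\le C\beta(k),\quad\forall k\ge1,\tag{3.1}$$

*and, for every $m$, the process can be coupled with a Poisson sample $\Pi$ with density $cm/T$ so that*

$$\Pr\{\Pi\not\subseteq\{\mathcal X_1,\ldots,\mathcal X_m\}\}\le\Delta_\beta(m).\tag{3.2}$$

**Remarks:**

1. The function $T$ does not depend on $m$, so the expected size of $\Pi$ is linear in $m$. At a comparable error, Lemma 1(a) supplies only about $J$ independent points.
2. The Markov property is not assumed, and the conditional laws may have singular parts.
3. The reweighting by $1/T$ cannot be omitted; see Section 3.4.

By Lemma 2, we must show that the conditional densities have a large sum at all $x$ outside a very small set. We first do this at one time scale $k$, with an exceptional set of measure about $n^{-1/2}$ for $n$ observations. Independent repetitions then make this set negligible.

### 3.2 An Estimate at a Single Time Scale

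Let $L$ be a power of two (here and below, this includes 1). List the times $1,\ldots,L$ in **dyadic order**: first $L$, then the odd multiples of $L/2$, then those of $L/4$, and so on, each group in increasing order. Let $g_t$ be the conditional density of $\mathcal X_t$ given its predecessors in this list. The predecessors of an odd multiple of $k$ are all multiples of $k$. This allows all time scales to be used at once.

**Lemma 4.** *For each power of two $k$ there is a set $B_k\subseteq X$ with $P(X\setminus B_k)\le96\beta(k)$ that has the following property. Let $n$ be a power of two and let $L=2kn$. Among the $n$ odd multiples $t\le L$ of $k$, let $N(x)$ count those with $g_t(x)\ge1/8$. Then, on an extension of the probability space, there is an event $G_{k,n}$ of probability at least $1-28\beta(k)$ such that*

$$\phi_{k,n}(x):=\Pr\{G_{k,n},\ N(x)<n/16\}\quad\text{satisfies}\quad\int_{B_k}\phi_{k,n}\,dP\le\frac{3300\,\beta(k)}{\sqrt n}.\tag{3.3}$$

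**Proof:** Write $\beta$ for $\beta(k)$. Let $\hat g$ be the conditional density of $\mathcal X_0$ given $(\mathcal X_t)_{|t|\ge k}$, and put $s(x):=E(1-\hat g(x))_+$. By (2.1),

$$\int s\,dP=\beta\big(\mathcal X_0,(\mathcal X_t)_{|t|\ge k}\big)\le3\beta.$$

So $B_k:=\{s\le1/32\}$ has the required measure.

Write $n=v\ell$, where $v$ and $\ell$ are powers of two, each at least $\sqrt{n/2}$. Divide $\mathcal X_k,\mathcal X_{2k},\ldots,\mathcal X_L$ into consecutive *windows* $W_1,\ldots,W_v$ of $2\ell$ variables each. Call the odd multiples of $k$ *sites*, so that each window has $\ell$ sites. For a site $t$, let $g_t'$ be the conditional density of $\mathcal X_t$ given only those predecessors that lie in its own window. By stationarity, the same versions can be used in every window. Let $W_1^*,\ldots,W_v^*$ be as in Lemma 1(b).

The first step concerns the local densities $g_t'$. The variables on which $g_t'$ is conditioned are at distance at least $k$ from $t$. Hence $g_t'$ is almost everywhere at least the conditional expectation, given these variables, of the shifted $\min\{\hat g,1\}$. It follows that $E(1-g_t'(x))_+\le s(x)$ for almost every $x$.

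Call a window *weak at $x$* if $g_t'(x)<1/2$ at more than $\ell/2$ of its sites. This depends only on $x$ and the contents of the window. By two applications of Markov's inequality, it has probability at most $4s(x)$, which is at most $1/8$ on $B_k$. The $W_a^*$ are i.i.d., so Chebyshev's inequality gives

$$\int_{B_k}\Pr\{\text{more than }v/4\text{ of the }W_a^*\text{ are weak at }x\}\,P(dx)\le\int\frac{256\,s}{v}\,dP\le\frac{768\beta}{v}.\tag{3.4}$$

The second step compares $g_t'$ with $g_t$. For the window $W_a$, put

$$H_a:=\frac12\sum_{t}\int\big(\sqrt{g_t}-\sqrt{g_t'}\big)^2dP,$$

where the sum is over its sites. Let $V$ consist of the earlier windows, together with the variables at even multiples of $k$ in the later windows. Let $U_0$ consist of $V$ and the variables of $W_a$ at even multiples of $k$. Let $U_1,\ldots,U_\ell$ be the variables at the sites of $W_a$.

Take $\mathbf P$ to be the true law of these variables, and $\mathbf Q$ the law under which $V$ and $W_a$ are made independent. Then $\|\mathbf P-\mathbf Q\|\le3\beta$ by (2.1). The conditional densities at the sites are $g_t$ under $\mathbf P$ and $g_t'$ under $\mathbf Q$. Discarding singular parts can only reduce the integral $\frac12\int(\sqrt{dp}-\sqrt{dq})^2$, so Lemma 3 yields

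$$E\min\{H_a,1\}\le6\beta.\tag{3.5}$$

Call the window *spoiled* if $H_a>1$ or $W_a\ne W_a^*$. This has probability at most $7\beta$. Let $G_{k,n}$ be the event that at most $v/4$ windows are spoiled. It fails with probability at most $28\beta$.

Call the window *distorted at $x$* if at least $\ell/4$ of its sites have both $g_t'(x)\ge1/2$ and $g_t(x)<1/8$. At each such site, $(\sqrt{g_t(x)}-\sqrt{g_t'(x)})^2\ge1/8$. Hence the set of $x$ at which $W_a$ is distorted has measure at most $64H_a/\ell$. By (3.5) and Markov's inequality,

$$\int\Pr\{\text{more than }v/4\text{ unspoiled windows are distorted at }x\}\,P(dx)\le\frac{1536\beta}{\ell}.\tag{3.6}$$

Finally, suppose that $G_{k,n}$ occurs and that the events in (3.4) and (3.6) do not. Then at least $v/4$ windows are unspoiled and neither weak nor distorted at $x$. Each of these has at least $\ell/4$ sites with $g_t(x)\ge1/8$, so $N(x)\ge n/16$. Adding (3.4) and (3.6) gives (3.3), because $2304\sqrt2<3300$. ■

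### 3.3 Proof of the Main Result

**Proof of Theorem 1:** We begin by defining $T$. For a power of two $k$, let

$$A_k:=\{x\in B_k:\ \phi_{k,n}(x)\le n^{-1/4}/32\text{ for every power of two }n\}.$$

The sum of $n^{-1/4}$ over powers of two is less than 7. So (3.3) and Markov's inequality give

$$P(X\setminus A_k)\le(96+7\cdot32\cdot3300)\beta(k)\le C\beta(k)/2.$$

For $j\ge1$ put $\epsilon_j:=2^{-j}/(28\cdot32)$, and let $k_j$ be the least power of two with $\beta(k_j)\le\epsilon_j$. Define

$$S(x):=\min\{k_j:x\in A_{k_j}\},\qquad T(x):=\lceil S(x)/2\rceil.$$

These are finite outside a null set, which we ignore.

If $\beta(k)\le\epsilon_j$, then $k_j<2k$, and so $P\{T>k\}=P\{S>2k\}\le C\epsilon_j/2$. Taking the largest such $j$, or letting $j\to\infty$ when $\beta(k)=0$, proves (3.1). If there is no such $j$, then $C\beta(k)>1$ and (3.1) is trivial.

Now fix $16\le J\le m/2$. Let $L$ be the largest power of two with $2JL\le m$, so that $L\ge\lceil m/(4J)\rceil$. Among the first $m$ inputs choose $J$ *blocks* of length $L$, separated by gaps of length $L$. By Lemma 1(a), they can be coupled to agree with $J$ independent blocks except with probability $J\beta(L)$. It therefore suffices to treat independent blocks, with failure probability $e^{-J/32}$.

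List the variables block by block, each block in dyadic order. By independence, the conditional densities are those of Section 3.2. Extend the probability space of each block, independently of the others, so that it carries the events $G_{k,L/(2k)}$ for all $k\in\{k_1,k_2,\ldots\}$ with $k\le L/2$. Call the block *good* if all these events occur. A block fails to be good with probability at most $\sum_j28\epsilon_j=1/32$. Let $\Omega_0$ be the event that fewer than $J/4$ blocks fail to be good. A union bound over sets of blocks gives

$$\Pr(\Omega_0^c)\le2^J32^{-J/4}=2^{-J/4}.\tag{3.7}$$

Put $n(x):=\max\{1,L/(2S(x))\}$. Let $M(x)$ be the number of times $t$, in all the blocks, with $g_t(x)\ge1/8$. We claim that

$$\Pr\{\Omega_0,\ M(x)<Jn(x)/32\}\le2^{-J/4}/n(x).\tag{3.8}$$

If $S(x)\ge L$, then $n(x)=1$. The first variable listed in each block has conditional density one, so $M(x)\ge J$ and the claim holds.

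Otherwise $k:=S(x)\le L/2$, $x\in A_k$, and $n:=n(x)=L/(2k)$. The probability that at least $J/4$ blocks are good and yet have $N(x)<n/16$ is at most

$$2^J(n^{-1/4}/32)^{J/4}\le2^{-J/4}/n,$$

since $J\ge16$. If this does not happen and $\Omega_0$ occurs, then at least $J/2$ blocks have $N(x)\ge n/16$. This proves (3.8).

We now apply Lemma 2 with $\mu(x):=2^{-13}Jn(x)$. Put $M_0:=\lceil Jn(x)/32\rceil$. A sum of $M_0$ independent exponential variables is below $y$ with probability at most $y^{M_0}/M_0!\le(ey/M_0)^{M_0}$. Hence, conditionally on any inputs for which $M(x)\ge M_0$,

$$\Pr\Big\{\sum_t\xi_tg_t(x)<\mu(x)\Big\}\le\Big(\frac{8e\mu(x)}{M_0}\Big)^{M_0}\le\Big(\frac e{32}\Big)^{M_0}\le e^{-Jn(x)/16}.\tag{3.9}$$

By (3.7), (3.8) and (3.9), the right side of (2.2) is at most

$$2^{-J/4}+2^{-13}J2^{-J/4}+2^{-13}\sup_{y\ge J}ye^{-y/16}\le e^{-J/32}.$$

For the last inequality, note that the first term is at most $\frac12e^{-J/32}$ when $J\ge16$. Each of the other two is at most $2^{-8}e^{-J/32}$, because $y\le32e^{y/32}$.

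Finally, $\mu\ge2^{-14}JL/S\ge2^{-16}m/S\ge cm/T$. Deleting points independently reduces the density to exactly $cm/T$. ■

**Corollary 1.** *Suppose $C\beta(k)\le1/2$, and put $l:=\lfloor cm/(4k)\rfloor$. There is a set $A$, not depending on $m$, with $P(A)\ge1-C\beta(k)$, such that under a suitable coupling the first $m$ inputs contain $l$ i.i.d. points with law $P(\cdot\mid A)$, except with probability $\Delta_\beta(m)+e^{-l/4}$.*

**Proof:** Take $A:=\{T\le k\}$, and delete points of $\Pi$ so that its density is $cm/k$ on $A$ and zero elsewhere. The number of remaining points is Poisson with mean at least $2l$. It is below $l$ with probability at most $e^{-l/4}$. ■

### 3.4 A Converse

**Theorem 2.** *Suppose $P$ is a probability measure and $T:X\to\mathbb N$ is measurable with $p:=P\{T=1\}\ge1/2$. Then there is a stationary process with marginal $P$ and $\beta(k)\le4P\{T>k\}$ that can be simulated in the following sense. A randomized procedure, depending only on $m$ and $p$, receives a Poisson sample with density $16m/T$ and the values of $T$ on it. The procedure either fails or returns a sequence of $m$ of these points, with repetitions allowed. The law of its output is within $4P\{T>m\}+e^{-4m}$ of that of $(\mathcal X_1,\ldots,\mathcal X_m)$.*

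**Proof:** Put $\kappa:=\ln(1/p)/(1-p)$, with $\kappa:=1$ if $p=1$. Then $\kappa\le2$. At each integer time $s$, let an independent Poisson sample with density $(\kappa/T)1_{\{T>1\}}$ be *born*. A point $x$ born at $s$ is *alive* at the times $s,\ldots,s+T(x)-1$.

The points alive at time $t$ form a Poisson sample with density $\kappa1_{\{T>1\}}$, which is empty with probability $p$. If it is empty, draw $\mathcal X_t$ afresh from $P(\cdot\mid T=1)$. Otherwise choose $\mathcal X_t$ uniformly among the points alive. This process is stationary with marginal $P$.

Rebuild $(\mathcal X_t)_{t\ge k}$ after deleting the points born at times $s\le0$. The result is independent of $(\mathcal X_t)_{t\le0}$. It differs from the original only if a point with $T>k$ is alive at time $k$, which has probability at most $2P\{T>k\}$. Making this replacement in both the joint law and the product law gives $\beta(k)\le4P\{T>k\}$.

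For the simulation, ignore the points with $T>m$. The expected number of them alive at some time in $\{1,\ldots,m\}$ is

$$\int_{\{T>m\}}\kappa\,\frac{m+T-1}{T}\,dP\le4P\{T>m\}.$$

Keep each supplied point with $1<T\le m$ with probability $\kappa(m+T-1)/(16m)$, and give it a uniform birth time in $\{2-T,\ldots,m\}$. This reproduces the other relevant births exactly. Use the supplied points with $T=1$, in random order, for the fresh draws. Their number is Poisson with mean at least $8m$, so it is below $m$ with probability at most $e^{-8m}(8e)^m\le e^{-4m}$. ■

This construction also shows that the reweighting in Theorem 1 is necessary. Let $P$ be nonatomic, let $\gamma>0$, and put $k:=\lceil10m^{1/(1+\gamma)}\rceil$. Take $T=k$ on a set $D$ of measure $k^{-\gamma}/4$, and $T=1$ elsewhere. Then $\beta(j)\le j^{-\gamma}$ for all $j$. The first $m$ inputs meet $D$ with probability at most $2P(D)(m/k+1)\le1/20+o(1)$, whereas $\lceil8k^\gamma\rceil$ independent draws from $P$ meet it with probability at least $1-e^{-2}$. So only $O(m^{\gamma/(1+\gamma)})$ i.i.d. points with the law $P$ *itself* can be guaranteed.

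## 4 Behaviour of the Learning Rates

### 4.1 Consistent Algorithms and Arbitrary Algorithms

**Theorem 3.** *For every pair $(\mathcal F,\mathcal P)$, every profile $b\le1$, and all $m$ and $\epsilon$,*

$$u^\circ(16m,\epsilon,b/4)-b(m)-e^{-4m}\le u(m,\epsilon,b)\le u^\circ(cm,\epsilon,Cb)+\Delta_b(m).\tag{4.1}$$

**Proof:** Given a process with $\beta\le b$, take $T$ and $\Pi$ from Theorem 1. By (3.1) and quantile coupling, there is a $Cb$-thinning of $P$ under which $\tau\ge T(x)$. Give each point $x$ of $\Pi$ a mark $\tau$ drawn from its conditional law, and keep the point with probability $T(x)/\tau$. The result is a thinned sample with parameter $cm$. It is contained in the inputs except with probability $\Delta_b(m)$. Since $w_{f,P}$ is nonincreasing under inclusion, the upper bound follows.

Conversely, given a $(b/4)$-thinning, apply Theorem 2 on $X\times\mathbb N$ with $T(x,\tau):=\tau$, and project onto $X$. The resulting process has marginal $P$ and $\beta\le b$. Except with probability $b(m)+e^{-4m}$, each of its first $m$ terms belongs to a thinned sample with parameter $16m$. This gives the lower bound. ■

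An arbitrary algorithm may be misled by additional inputs, so in the next theorem the hidden sample has to be searched for.

**Theorem 4.** *Let $b\le1$ be a profile and let $\epsilon,\delta\in(0,1)$. Choose $k$ with $b(k)\le\epsilon\delta/4$, and put $K:=1+k\lceil12/(\epsilon\delta)\rceil$. Then, for every pair $(\mathcal F,\mathcal P)$ and every $m$,*

$$r(m,\epsilon,b)\ge r^\circ(16m,\epsilon,b/4)-b(m)-e^{-4m},\tag{4.2}$$

$$r(Km,8\epsilon,b)\le r^\circ(cm,\epsilon,Cb)+\Delta_b(m)+\delta.\tag{4.3}$$

**Proof:** For (4.2), the learner carries out the simulation of Theorem 2 and runs an algorithm for mixing inputs on the result. This is possible because the marks are observed and $p=1-b(1)/4$ is known.

For (4.3), take any algorithm for thinned samples. Run it, with fresh randomness, on every subset of the first $m$ inputs and with every assignment of marks whose sum is at most $4m/\delta$. This gives a list of at most $2^m2^{4m/\delta}\le e^{4m/\delta}$ hypotheses. The marks of the thinned sample constructed in the previous proof have expected sum $cm\le m$. So one of the runs is on that sample, except with probability $\Delta_b(m)+\delta/4$. Unless that run fails, the list contains a hypothesis with error at most $\epsilon$.

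Put $l:=m\lceil12/(\epsilon\delta)\rceil$, and output the member of the list with the least empirical error on $\mathcal X_{m+k},\ldots,\mathcal X_{m+lk}$. By Lemma 1(b), these inputs can be coupled with i.i.d. inputs that are independent of the list. The two sequences differ in at most $\epsilon l$ places, except with probability $\delta/4$.

Suppose the best member of the list has error at most $\epsilon$. On the i.i.d. inputs, its empirical error is at most $2\epsilon$, and every member with error above $8\epsilon$ has empirical error above $4\epsilon$. By the Chernoff bounds, this statement fails with probability at most

$$e^{-\epsilon l/3}+e^{4m/\delta}e^{-\epsilon l}\le2e^{-4/\delta}\le\delta/2.$$

Returning to the true inputs changes each empirical error by at most $\epsilon$. Hence the output has error at most $8\epsilon$. ■

For the usual mixing rates, the same profile can be used on both sides.

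**Corollary 2.** *Suppose $b(\lambda k)\le b(k)/2$ for some integer $\lambda$ and all $k$, as is the case for $b(k)=k^{-\gamma}$ and $b(k)=\rho^k$. Then (4.1)–(4.3) hold with $b$ in place of both $b/4$ and $Cb$, provided that $16m$ is replaced by $16\lambda^2m$ and $cm$ by $c\lambda^{-21}m$.*

**Proof:** Suppose two profiles satisfy $a(\Lambda k)\le a'(k)$ for an integer $\Lambda$ and all $k$. From the mark $\tau$ of an $a$-thinning, quantile coupling produces the mark $\tau'\ge\lceil\tau/\Lambda\rceil$ of an $a'$-thinning, by a rule that depends only on $a,a',\Lambda$. Keeping each point with probability $\tau/(\Lambda\tau')$ gives an $a'$-thinned sample with parameter $n/\Lambda$. Thus $u^\circ(n,\epsilon,a)\le u^\circ(n/\Lambda,\epsilon,a')$, and likewise for $r^\circ$. Take $(a,a',\Lambda)$ to be $(b,b/4,\lambda^2)$ and $(Cb,b,\lambda^{21})$. ■

### 4.2 Applications to Specific Function Families

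The first example shows that the gain over both parts of Lemma 1 can be polynomial.

**Example 1.** Let $P$ be uniform on $\{1,\ldots,N\}\times\{0,1\}$, and let $\epsilon=0.1$. For $\theta\in\{0,1\}^N$ and $a\in[0,1)^N$, define

$$f_{\theta,a}(i,j):=\frac{\theta_i}{2}+\frac1{20}\Big[\Big(a_i+j\sum_{q=1}^N\theta_q2^{-q}\Big)\bmod1\Big].$$

If the inputs include a pair $(i,0),(i,1)$, the labels determine $\theta$, and every consistent hypothesis has error at most $0.05$. If there are at most $N/2$ inputs and no such pair, one can flip $\theta_i$ at every unseen $i$ and adjust $a$ to remain consistent. This gives an error above $0.2$. By the birthday problem, consistent learning at a fixed confidence needs on the order of $\sqrt N$ i.i.d. inputs.

Now let $b(k)=1/k$. Lemma 1(a) calls for on the order of $N$ inputs. So does a count of the mismatches in Lemma 1(b): among $l$ inputs at spacing $k$ there are about $l^2/N$ pairs, and about $l/k$ mismatches could destroy them all unless $lk$ is of order $N$. But a set of measure at least $3/4$ contains at least $N/2$ pairs. So Corollary 1, with a constant $k$, shows that $O(\sqrt N)$ inputs still suffice.

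The second example uses all the levels of $T$ together.

**Example 2.** Let $\mathcal F$ be a concept class of VC-dimension $d\ge1$, let $b(k)=k^{-\gamma}$, and let $m\ge d$. Constants may depend on $\gamma$. For $N\ge d$ i.i.d. inputs, [2] gives $\Pr\{w_{f,P}>\epsilon\}\le2(2eN/d)^d2^{-\epsilon N/2}$. Integrating this bound shows that a Poisson($\nu$) number of i.i.d. inputs gives $Ew_{f,P}=O((d/\nu)\ln(1+\nu/d))$.

Apply this to $P(\cdot\mid D_j)$, where $D_j:=\{2^{j-1}<T\le2^j\}$ for $j\ge0$. Here $P(D_j)=O(2^{-j\gamma})$, and we may take $\nu=cm2^{-j}P(D_j)$. Weighting by $P(D_j)$ and writing $y_j:=2^j(d/m)^{1/(1+\gamma)}$, we obtain

$$Ew_{f,P}(\mathcal X_1,\ldots,\mathcal X_m)\le O\Big((d/m)^{\gamma/(1+\gamma)}\sum_jy_j\ln(1+y_j^{-1-\gamma})\Big)+\Delta_b(m).$$

The sum is bounded, because its terms decay geometrically on both sides of $y_j=1$. Also $\Delta_b(m)=O(m^{-\gamma}\ln^{1+\gamma}(2m))$. Hence *every* consistent algorithm has expected error $O((d/m)^{\gamma/(1+\gamma)})$. The logarithm in the i.i.d. bound has disappeared.

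## 5 Comparison with Earlier Results

The closest work on learning is [10]. Its Theorems 1 and 3 also apply to arbitrary pairs, but they give only upper bounds, with the error terms $l\beta(k)$ and $m\beta(k)$ respectively. Theorems 3 and 4 above give bounds in both directions for each pair. Nobel and Dembo [12] and Yu [15] transfer uniform laws of large numbers by blocking. More recently, Deb and Mukherjee [5] obtain i.i.d. rates under bracketing entropy conditions, and Ziemann et al. [16] avoid a loss of sample size in the leading term for suitable regression problems with square loss. Those results rely on properties of the function family, whereas Theorem 1 is a statement about the inputs alone.

Among general couplings for β-mixing processes, Lemma 1(a) gives a sample with no mismatches, but in general of size $o(m)$. Berbee's coupling [1] gives a sample of linear size in which a fixed fraction of the points may be wrong. Theorem 1 gives linear size with no mismatches, at the price of a reweighting that is fixed in advance.

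The closest probabilistic results concern Markov chains. Popov and Teixeira [13] introduced soft local times to compare their ranges. Černý and Teixeira [3, Theorem 3.1] enclose the range of a finite chain between those of i.i.d. samples of sizes $(1\pm\epsilon)m$. Their error bound is a sum over the states, and it involves the mixing time, the least stationary probability and the variances of the transition densities. De Bernardini, Gallesco and Popov [4] compare occupation measures when the transition densities are Hölder continuous and uniformly within some $\epsilon<1$ of one. These conclusions are more precise than ours where they apply, but they do not give bounds in terms of the β-mixing coefficients alone. Domination of product measures by finitely dependent fields [11] is related in spirit, though it concerns the set of times and not the set of values.

Several other ideas have been borrowed. Weight functions that localize the mixing coefficients in the state space, like $s(x)$ in Lemma 4, appear in the variance inequalities of Delyon and Viennet; see [14]. Processes that linger at rare points are used for lower bounds in [6]. Running a learner on all possible versions of a sample and then validating is the method of [8], and the corresponding use of $w_{f,P}$ for consistent learners goes back to [7].

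## 6 Conclusions and Future Directions

In this paper it has been shown that every β-mixing sequence contains an i.i.d. sample of linear size, drawn from a reweighted marginal, and that the reweighting is optimal up to constants. As a result, at any fixed confidence level, the worst-case cost of β-mixing in a learning problem can be found by solving a problem with independent inputs.

Two matters remain open. First, the constants in Theorem 3 are universal, but the factor $K$ in Theorem 4 depends on the accuracy, the confidence and the profile, and the search takes exponential time. We do not know whether either drawback is unavoidable. Second, our constant $c$ is small. It would be of interest to know whether the fraction of the inputs that form an exactly i.i.d. sample can be made to approach one as $\beta(1)\to0$.
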